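\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{protocol}{Protocol}
\allowdisplaybreaks

\title{\LARGE\bf An Euler Identity Characterizes Faithful and Private Implementation of Regular Convex Tasks with Four or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encryption can hide how an incentive tax is computed, but not the amount an agent is asked to pay. We determine which cooperative optimization tasks can be implemented asymptotically in ex-post Nash equilibrium, with bounded taxes, so that the agents learn only the optimal decision. We consider regular tasks: the costs are analytic, their sum has a positive definite Hessian and an interior minimizer, and each agent can steer the decision in every direction. With four or more agents, such an implementation exists if and only if, for each agent, the costs of the others satisfy a common Euler identity, as homogeneous functions do. If they do, a protocol with a non-colluding supervisor has exponentially small error, gain from deviation, and leakage to any coalition that follows it. Otherwise, taxes bounded by $B$ force leakage of order $1/B$, whatever cryptography or trusted party is used, and this order is attained. For scalar decisions, only generalized averaging tasks qualify. The underlying criterion for a single agent's tax fails when there are three agents.
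\end{abstract}

\section{Introduction}

Many cooperative control problems ask a group of agents to minimize the sum of their private costs. Taxes can persuade selfish agents to run the intended algorithm~\cite{PS,TFL}, and encryption can conceal the data they exchange~\cite{Darup}. Teranishi, Kogiso, and Tanaka~\cite{TKT} combined these tools for average consensus and proposed extending the combination to other cooperative tasks.

The two tools interfere with each other, however. An agent sees its tax, and the tax depends on the other agents' secrets. The security theorem of~\cite{TKT} treats the tax as a legitimate output and so does not limit what it reveals. In fact, that tax tells every agent the empirical variance of the initial states. Since the designer is free to choose the tax, the basic question is for which tasks \emph{some} protocol is faithful and reveals only the decision.

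Earlier studies of private mechanisms~\cite{NPS,BS,HH} take the outcome, including the payments, as given and ask whether computing it reveals more. Chen et al.~\cite{Chen} observe that payments are informative and handle this through differential privacy in a discrete setting. The closest line of work concerns the informational cost of incentives. Reichelstein~\cite{Rei}, Fadel and Segal~\cite{FS}, and Babaioff et al.~\cite{BBNS} show that information sufficient for a decision may be insufficient for the payments, and they measure the excess in message dimensions or bits. Babaioff, Kleinberg, and Slivkins~\cite{BKS} compute payments from one randomly perturbed decision at the price of occasional large payments. Wilkens and Sivan~\cite{WS} show that black-box reductions cannot avoid such risk. To our knowledge, these studies do not characterize the cost families for which no extra information is needed.

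We answer the question for regular convex tasks with at least four agents, in any dimension. The contributions are as follows.
1) An agent has an incentive compatible tax that depends only on its own type and the decision if and only if the other agents' costs satisfy a common Euler identity. No regularity of the tax is assumed, and the statement is false for three agents.
2) If the identity holds for every agent, the aggregation step of~\cite{TKT} can be modified to hide everything but the decision from every coalition. If it fails, the least leakage of any asymptotically faithful protocol with taxes bounded by $B$ has order exactly $1/B$. This holds even if the types are known to lie in an arbitrarily small box.
3) The criterion decides standard tasks. Private quadratic weights can be protected, and so can private linear terms, but not both. Among regular symmetric rendezvous losses, only quadratic ones can be protected. The affine and homogeneous forms that emerge are familiar from the aggregation of demand~\cite{Gorman,Eis}, where incentives play no role.

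Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} collects known tools. Section~\ref{sec:char} proves the characterization. Section~\ref{sec:protocol} derives matching bounds for protocols. Section~\ref{sec:examples} treats examples, and Section~\ref{sec:conclusions} concludes.

\section{Problem Setting}\label{sec:problem}

Let $V=\{1,\dots,N\}$ be the set of agents. They choose a decision $z$ in an open convex set $Z\subset\R^m$. Agent $i$ has a private type $\theta_i$ in an open connected set $\Theta_i\subset\R^{k_i}$ and incurs the cost $v_i(z;\theta_i)$ plus a tax. For $\theta\in\Theta=\prod_i\Theta_i$, the task is to select
\[
 d(\theta)=\arg\min_{z\in Z}\sum_{i\in V}v_i(z;\theta_i).
\]
Average consensus is the case $v_i=(z-\theta_i)^2$. We write $\nabla$ for the gradient in $z$ and $\partial$ for the Jacobian in the types. Thus $\partial v_i$ is a row vector, and $J_i(z,\theta_i)=\partial\nabla v_i(z;\theta_i)$ is an $m\times k_i$ matrix. The following assumption is in force throughout.

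\begin{assumption}[Regular task]\label{asm}
\begin{itemize}
\item[(A1)] Each $v_i$ is real analytic on $Z\times\Theta_i$.
\item[(A2)] For each $\theta$, the sum of the costs has a positive definite Hessian on $Z$ and attains its minimum in $Z$.
\item[(A3)] Each $J_i$ has rank $m$ everywhere.
\end{itemize}
\end{assumption}

By (A2), $d(\theta)$ is the unique solution of
\begin{equation}\label{eq:foc}
 \sum_{i\in V}\nabla v_i(z;\theta_i)=0,
\end{equation}
and it depends smoothly on $\theta$. Condition (A3) says that each agent can move the decision in every direction.

A \emph{box} is a product $K=\prod_iK_i\subset\Theta$ of compact rectangles with nonempty interior. For each box, fix a compact convex set $Z_K\subset Z$ containing $d(K)$ in its interior.

\paragraph{Computation model}
A protocol on $K$ prescribes a randomized interactive strategy $s_i(\theta_i)$ for each agent and type. As in~\cite{TKT}, a supervisor without input assists the agents, follows its instructions, and colludes with nobody. The parties have private channels. Every execution ends with a public decision $\hat z\in Z_K$ and taxes $T_i$. Agent $i$ sees $T_i$ and is bound by contract to pay it.

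\paragraph{Security model}
Agents minimize their expected costs individually, but they may pool their views to learn about others. A view consists of a party's input, coins, and received messages. As in~\cite{TKT}, incentives deter deviations, and privacy is required of the prescribed execution.

\begin{definition}\label{def:impl}
A protocol is an \emph{$(\varepsilon,\delta,B)$-implementation} on $K$ if there is a randomized map $\mathsf{Sim}$ such that the following hold for every $\theta\in K$.
\begin{enumerate}
\item In the prescribed execution, $\E\|\hat z-d(\theta)\|\le\varepsilon$ and $|T_i|\le B$ for all $i$.
\item No agent $i$ can lower $\E[v_i(\hat z;\theta_i)+T_i]$ by more than $\varepsilon$ through a unilateral deviation.
\item Let $C$ be any set of agents, or the supervisor alone. Its view in the prescribed execution is within total variation distance $\delta$ of $\mathsf{Sim}(C,\theta_C,d(\theta))$.
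\end{enumerate}
\end{definition}

\begin{remark}
The limit $\varepsilon\to0$ corresponds to asymptotic incentive compatibility~\cite{TFL}. In contrast to~\cite{TKT}, the simulator is not given the tax. It receives the exact decision rather than $\hat z$, as is standard for secure approximation~\cite{FIM}. Otherwise, secrets could be encoded in the last digits of $\hat z$.
\end{remark}

\section{Taxes and Multi-party Computation}\label{sec:prelim}

\subsection{Incentive compatible taxes}

\begin{definition}
A real function $t_i$ on a product subset of $\Theta$ is an \emph{incentive compatible} tax for agent $i$ if
\[
 v_i(d(\theta);\theta_i)+t_i(\theta)\le v_i(d(\theta');\theta_i)+t_i(\theta')
\]
whenever $\theta_{-i}=\theta'_{-i}$. It is \emph{silent} if $t_i(\theta)$ depends only on $(\theta_i,d(\theta))$.
\end{definition}

For any function $h$, the Groves tax~\cite{Groves}
\begin{equation}\label{eq:groves}
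 t_i(\theta)=\sum_{j\ne i}v_j(d(\theta);\theta_j)+h(\theta_{-i})
\end{equation}
is incentive compatible, because it makes the agent's cost equal to the social cost plus a term the agent cannot affect. The converse is classical~\cite{GL,Holm}. We include its proof to show that $h$ may be arbitrary.

\begin{lemma}\label{lem:groves}
On a product of open connected sets, every incentive compatible tax has the form \eqref{eq:groves}.
\end{lemma}

\begin{proof}
Fix $\theta_{-i}$ and let $U(\theta_i)=v_i(d(\theta);\theta_i)+t_i(\theta)$. Let $z$ and $z'$ be the decisions at $\theta_i$ and $\theta_i'$. The two incentive inequalities give
\begin{align*}
 v_i(z';\theta_i')-v_i(z';\theta_i)&\le U(\theta_i')-U(\theta_i)\\
 &\le v_i(z;\theta_i')-v_i(z;\theta_i).
\end{align*}
Since $d$ is continuous, $U$ is differentiable with derivative $\partial v_i(z;\theta_i)$. The same holds for the tax \eqref{eq:groves} with $h=0$. Hence the difference of the two taxes is constant in $\theta_i$.
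\end{proof}

\subsection{Cryptographic tools}

An \emph{additive sharing of zero} modulo $q$ is a tuple that is uniform subject to having sum zero. Adding it to a fixed tuple gives a uniform tuple with the same sum as the fixed one. We write $[\cdot]_q$ for the residue in $[-q/2,q/2)$ and $\lfloor\cdot\rceil$ for rounding to the nearest integer.

We also use the following completeness result~\cite{GMW,Beaver}. Suppose that the agents have private channels and that a dealer supplies multiplication triples offline. Then they can compute any function of finitely valued inputs and a hidden uniform element of a finite set, with a common output. The view of any semi-honest coalition can be simulated perfectly from its inputs and that output.

\section{Characterization of Silent Taxes}\label{sec:char}

By \eqref{eq:foc}, an agent who knows the decision also knows the \emph{gradient} of the others' total cost there. A Groves tax reveals its \emph{value}. The following condition lets the agent recover the value from the gradient.

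\begin{definition}\label{def:euler}
An analytic map $X:Z\to\R^m$ is a \emph{common Euler field} of $S\subset V$ if, for each $j\in S$, there are functions $\beta_j$ and $c_j$ such that
\begin{equation}\label{eq:euler}
 v_j(z;\theta_j)=X(z)^\top\nabla v_j(z;\theta_j)+\beta_j(z)+c_j(\theta_j)
\end{equation}
on $Z\times\Theta_j$. A task is \emph{Euler} if $V\setminus\{i\}$ has a common Euler field for every $i$.
\end{definition}

The functions $\beta_j$ and $c_j$ are automatically analytic. We will show that \eqref{eq:euler} is necessary for a silent tax. The difficulty is that $h$ in \eqref{eq:groves} need not be additive across agents, or even measurable. This generality is needed in Section~\ref{sec:protocol}.

The next lemma supplies a substitute for the gradient of an arbitrary function. Its proof adapts the maximal-rank argument associated with the orbit theorem~\cite{Suss}.

\begin{lemma}\label{lem:moves}
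Let $\Omega\subset\R^m$ be open, $p_0\in\Omega$, and $\Phi:\Omega\to\R$ arbitrary. Call a $C^1$ map $\psi$ from a neighborhood of $(0,p_0)$ in $\R\times\Omega$ to $\Omega$ a \emph{move} if $\psi(0,p)=p$ and
\[
 \gamma(t,p)=\Phi(\psi(t,p))-\Phi(p)
\]
is $C^1$. Let $\dot\psi$ and $\dot\gamma$ be the $t$-derivatives at $(0,p_0)$. There is $x\in\R^m$ such that $\dot\gamma=x^\top\dot\psi$ for every move.
\end{lemma}

\begin{proof}
Call a $C^1$ map $\chi$ from a neighborhood of $(0,p_0)$ in some $\R^k\times\Omega$ to $\Omega$ \emph{admissible} if $\Gamma(u,p)=\Phi(\chi(u,p))-\Phi(p)$ is $C^1$. We do not require $\chi(0,p)=p$. The map $\chi(u,p)=p$ is admissible, so we may choose an admissible $\chi$ that maximizes the rank $\rho$ of the $u$-derivative at $(0,p_0)$.

Given moves $\psi_1,\dots,\psi_n$, let
\[
 \pi_0(s,p)=p,\qquad \pi_l(s,p)=\psi_l(s_l,\pi_{l-1}(s,p)).
\]
The map $\chi(u,\pi_n(s,p))$, with parameter $(s,u)$, is admissible because the increments of $\Phi$ telescope. Its small translates in $(s,u)$ are admissible too. Hence
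\[
 \Psi(s,u)=\chi(u,\pi_n(s,p_0))
\]
has rank at most $\rho$ near the origin. Its rank is at least $\rho$ at the origin, so it has constant rank nearby. The $C^1$ function $\Phi\circ\Psi$ is constant on the level sets of $\Psi$. By the constant rank theorem, its derivative at the origin vanishes on the kernel of the derivative of $\Psi$.

Suppose $\sum_l\sigma_l\dot\psi_l=0$. Then $\pi_n(\cdot,p_0)$ has zero derivative at $0$ in the direction $\sigma$, so $(\sigma,0)$ lies in that kernel. Moreover,
\begin{align*}
 \Phi(\Psi(s,0))={}&\Phi(p_0)+\sum_l\gamma_l(s_l,\pi_{l-1}(s,p_0))\\
 &+\Gamma(0,\pi_n(s,p_0)).
\end{align*}
Since $\gamma_l(0,\cdot)=0$, differentiating in the direction $\sigma$ gives $\sum_l\sigma_l\dot\gamma_l=0$. Thus the assignment $\dot\psi\mapsto\dot\gamma$ respects all linear relations and extends to a linear functional on $\R^m$.
\end{proof}

\begin{theorem}\label{thm:char}
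Let $N\ge4$ and $i\in V$. Under Assumption~\ref{asm}, the following are equivalent.
\begin{itemize}
\item[(a)] Agent $i$ has a silent incentive compatible tax on $\Theta$.
\item[(b)] Agent $i$ has such a tax on some box.
\item[(c)] The agents in $V\setminus\{i\}$ have a common Euler field.
\end{itemize}
In that case, one such tax is
\begin{equation}\label{eq:tax}
 t_i(\theta)=\sum_{j\ne i}\beta_j(z)-X(z)^\top\nabla v_i(z;\theta_i),\quad z=d(\theta).
\end{equation}
\end{theorem}

\begin{proof}
Assume (c). By \eqref{eq:euler} and \eqref{eq:foc}, the Groves tax with $h=-\sum_{j\ne i}c_j(\theta_j)$ equals \eqref{eq:tax}. This proves (a), and (a) implies (b).

Now assume (b). Take $\theta^0$ in the interior of the box, where the tax has the form \eqref{eq:groves} by Lemma~\ref{lem:groves}. Write $a=\theta_{-i}$ and
\[
 w(z,a)=\sum_{j\ne i}v_j(z;a_j),\qquad P(z,a)=\nabla w(z,a).
\]
Set $a^0=\theta^0_{-i}$, $z_0=d(\theta^0)$, and $p_0=P(z_0,a^0)$. The matrix $\partial P$ has blocks $J_j$, so it has rank $m$.

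\emph{Step 1: The gradient determines the value.}
By (A3) for agent $i$, there are open neighborhoods $Z_0$ of $z_0$ and $A$ of $a^0$ with the following property. For every $(z,a)\in Z_0\times A$, there is $\theta_i$ such that $(\theta_i,a)$ is interior to the box and $\nabla v_i(z;\theta_i)=-P(z,a)$. If $a'\in A$ and $P(z,a')=P(z,a)$, then $d(\theta_i,a')=z=d(\theta_i,a)$. Silence therefore gives
\begin{equation}\label{eq:fiber}
\begin{gathered}
 P(z,a)=P(z,a')\quad\Longrightarrow\\
 w(z,a)+h(a)=w(z,a')+h(a')
\end{gathered}
\end{equation}
for $z\in Z_0$ and $a,a'\in A$. In particular,
\[
 \Phi(P(z_0,a))=w(z_0,a)+h(a)
\]
defines a function on the open set $\Omega=P(z_0,A)$. Let $x$ be the vector from Lemma~\ref{lem:moves}, and define
\begin{equation}\label{eq:c}
 c_j(\theta_j)=v_j(z_0;\theta_j)-x^\top\nabla v_j(z_0;\theta_j).
\end{equation}

\emph{Step 2: A field for each profile.}
Let $F=\{a\in A:P(z_0,a)=p_0\}$. We claim that for each $a\in F$ and $z\in Z_0$ there is a vector $X(z,a)$ such that, for all $j\ne i$,
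\begin{equation}\label{eq:inf}
 \partial v_j(z;a_j)-\partial c_j(a_j)=X(z,a)^\top J_j(z,a_j).
\end{equation}

Fix $\xi\in\ker\partial P(z,a)$ and a right inverse $P^+$ of $\partial P(z,a)$. Choose a $C^1$ map $\sigma$ near $p_0$ with $\sigma(p_0)=a$ and $P(z_0,\sigma(p))=p$. By the implicit function theorem, the equation
\[
 P(z,\sigma(p)+t\xi+P^+y)=P(z,\sigma(p))
\]
has a unique small solution $y(t,p)$ near $(0,p_0)$, and it is $C^1$. It satisfies $y(0,p)=0$ and $\dot y=-\partial P(z,a)\xi=0$. Put
\[
 \alpha=\sigma(p)+t\xi+P^+y(t,p),\qquad \psi(t,p)=P(z_0,\alpha).
\]
By \eqref{eq:fiber}, $h(\alpha)-h(\sigma(p))=w(z,\sigma(p))-w(z,\alpha)$. Consequently,
\begin{align*}
 \Phi(\psi(t,p))-\Phi(p)={}&w(z_0,\alpha)-w(z,\alpha)\\
 &-w(z_0,\sigma(p))+w(z,\sigma(p)).
\end{align*}
The right side is $C^1$, so $\psi$ is a move. Since $\dot\alpha=\xi$, Lemma~\ref{lem:moves} gives
\[
 \bigl[\partial w(z,a)-\partial w(z_0,a)+x^\top\partial P(z_0,a)\bigr]\xi=0.
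\]
The bracket vanishes on all of $\ker\partial P(z,a)$, so it equals $X(z,a)^\top\partial P(z,a)$ for some vector $X(z,a)$. Its blocks give \eqref{eq:inf}.

\emph{Step 3: One field serves all nearby types.}
Set $X(z)=X(z,a^0)$ and fix $j\ne i$. Since $N\ge4$, there are two further agents $k$ and $l$. Let $\theta_j$ be any type close to $a_j^0$. By (A3), there is $a_k$ close to $a_k^0$ such that
\[
 \nabla v_j(z_0;\theta_j)+\nabla v_k(z_0;a_k)
\]
keeps its value at $(a_j^0,a_k^0)$. Replacing these two coordinates of $a^0$ gives a profile $a\in F$ with $a_j=\theta_j$ and $a_l=a_l^0$.

Equation \eqref{eq:inf} for agent $l$, at $a$ and at $a^0$, shows that
\[
 (X(z,a)-X(z))^\top J_l(z,a_l^0)=0.
\]
By (A3), $X(z,a)=X(z)$. Equation \eqref{eq:inf} for agent $j$ now reads
\begin{equation}\label{eq:local}
 \partial v_j(z;\theta_j)-\partial c_j(\theta_j)=X(z)^\top J_j(z,\theta_j)
\end{equation}
for all $z\in Z_0$ and all $\theta_j$ near $a_j^0$.

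\emph{Step 4: Continuation.}
Fix one $l\ne i$. Solving \eqref{eq:local} at the type $a_l^0$ gives
\begin{equation}\label{eq:X}
 X(z)^\top=(\partial v_l-\partial c_l)J_l^\top(J_lJ_l^\top)^{-1}.
\end{equation}
This formula extends $X$ analytically to $Z$. By the identity theorem, \eqref{eq:local} holds on the connected set $Z\times\Theta_j$ for every $j\ne i$. Hence $v_j-X^\top\nabla v_j-c_j$ does not depend on $\theta_j$, which is \eqref{eq:euler}.
\end{proof}

\begin{remark}
By \eqref{eq:c} and \eqref{eq:X}, the field is an affine function of $x=X(z_0)$. Condition (c) is therefore a family of linear equations in only $m$ unknowns. Steps 1--3 need only $C^2$ costs; analyticity makes the conclusion global.
\end{remark}

\begin{remark}
If one field is common to all agents, the taxes \eqref{eq:tax} sum to $(N-1)\sum_j\beta_j(d(\theta))$. The supervisor can then check the total payment from the decision alone. The check in~\cite{TKT} needs the agents' cooperation.
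\end{remark}

Step 3 uses three agents besides $i$: one changes its type, one compensates, and one stays fixed. The assumptions of~\cite{TKT} already imply $N\ge4$, and this bound cannot be lowered.

\begin{proposition}\label{prop:three}
There is a regular task with $N=3$ in which agent $3$ has a silent incentive compatible tax, although agents $1$ and $2$ have no common Euler field.
\end{proposition}

\begin{proof}
Let $Z=(1,3)^3$. The types are $a,b\in(0,1)^3$ and $\theta_3\in(3/2,5/2)^3$, and the costs are
\begin{align*}
 v_1&=a_1z_1+a_1^2/z_2+z_3(a_2+a_3z_2),\\
 v_2&=b_1z_1z_2+b_1^2z_2+z_3(b_2+b_3z_2),\\
 v_3&=\Lambda\|z-\theta_3\|^2.
\end{align*}
The functions $v_1,v_2$ and their first two derivatives are bounded, so (A2) holds for large $\Lambda$. Condition (A3) holds because $\det J_1=-z_3$, $\det J_2=-z_2z_3$, and $J_3=-2\Lambda I$. With $p=\nabla(v_1+v_2)$, direct expansion gives
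\[
 v_1+v_2+2a_1b_1=z_1p_1+p_1^2/z_2+z_3p_3.
\]
At $z=d(\theta)$ we have $p=-\nabla v_3$. Hence the Groves tax with $h=2a_1b_1$ is silent.

Suppose that $X$ is a common Euler field. Differentiating \eqref{eq:euler} twice in $b_1$ shows that $z_2-X_2(z)$ is a constant $\kappa$. Differentiating twice in $a_1$ shows that $1/z_2+X_2(z)/z_2^2$ is constant. This function equals $2/z_2-\kappa/z_2^2$, a contradiction.
\end{proof}

\section{Faithful and Private Protocols}\label{sec:protocol}

\subsection{A lower bound for all protocols}

Theorem~\ref{thm:char} concerns exact taxes. Because it excludes even irregular ones, Rochet's cycle argument~\cite{Rochet} turns it into a finite obstruction that survives approximation.

\begin{theorem}\label{thm:lower}
Let $N\ge4$, and suppose that a regular task is not Euler. For every box $K$ there is $\mu>0$ such that every $(\varepsilon,\delta,B)$-implementation on $K$ satisfies
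\[
 \varepsilon+B\delta\ge\mu.
\]
\end{theorem}

\begin{proof}
Choose $i$ such that $V\setminus\{i\}$ has no common Euler field. Form a directed graph whose vertices are the observations $o(\theta)=(\theta_i,d(\theta))$ for $\theta\in K$. Whenever $\theta_{-i}=\tilde\theta_{-i}$, add an arc from $o(\theta)$ to $o(\tilde\theta)$ of length
\[
 \ell=v_i(d(\tilde\theta);\theta_i)-v_i(d(\theta);\theta_i).
\]
A silent incentive compatible tax is exactly a real function $\tau$ on the vertices with $\tau(o)\le\ell+\tau(\tilde o)$ along every arc.

Suppose that no cycle has negative length. Every arc has a reverse arc, so each component is strongly connected. Choose a root in each component, and let $\tau(o)$ be the infimum of the lengths of walks from $o$ to its root. This is finite, since it is at least minus the length of any fixed walk from the root to $o$. It satisfies all the inequalities, contradicting Theorem~\ref{thm:char}.

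Hence there is a cycle of total length $-\kappa<0$. It consists of pairs $(\theta^\nu,\tilde\theta^\nu)$, with $\nu$ taken modulo some $n$, such that
\[
 \theta^\nu_{-i}=\tilde\theta^\nu_{-i},\qquad o(\tilde\theta^\nu)=o(\theta^{\nu+1}).
\]
The cycle depends only on the task and the box.

Now take any implementation. Let $\bar T(\theta)$ be the expected tax of agent $i$ in the prescribed execution, and let $L$ be a Lipschitz constant of $v_i$ in $z$ on $Z_K\times K_i$. At $\theta^\nu$, agent $i$ may run $s_i(\tilde\theta_i^\nu)$. Conditions 1) and 2) of Definition~\ref{def:impl} give
\begin{equation}\label{eq:ic}
 \bar T(\theta^\nu)-\bar T(\tilde\theta^\nu)\le\ell_\nu+(1+2L)\varepsilon.
\end{equation}
The simulator for agent $i$ has the same input at $\tilde\theta^\nu$ and $\theta^{\nu+1}$. For every threshold $u$, the probabilities of $T_i>u$ at these profiles thus differ by at most $2\delta$. Integration over $u\in[-B,B]$ gives
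\begin{equation}\label{eq:priv}
 \bar T(\tilde\theta^\nu)-\bar T(\theta^{\nu+1})\le4B\delta.
\end{equation}
Summing \eqref{eq:ic} and \eqref{eq:priv} around the cycle yields $\kappa\le n(1+2L)\varepsilon+4nB\delta$.
\end{proof}

\begin{remark}
The proof uses only the view of one agent, so it applies even if a trusted party learns all the types. It also uses only threshold tests at finitely many profiles. Under computational privacy against nonuniform polynomial-time distinguishers, these tests have negligible advantage. For a task that is not Euler, computational privacy and polynomially bounded taxes are therefore incompatible with $\varepsilon\to0$.
\end{remark}

\subsection{A matching protocol}

For an Euler task, let $X_i$, $\beta_{ij}$, and $c_{ij}$ be the data in \eqref{eq:euler} for $S=V\setminus\{i\}$. For any other task, set $c_{ij}=0$. The parameters are a small precision $\Delta>0$, a noise range $R\in\mathbb N$, and a modulus $q$.

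\begin{protocol}\label{pro}
Missing or malformed messages are replaced by default values.
\begin{enumerate}
\item The supervisor distributes multiplication triples. For each $i$, it draws an additive sharing of zero $(r_{ij})_{j\ne i}$ and gives $r_{ij}$ to agent $j$.
\item Each agent rounds its type to a finite grid in $K_i$, so finely that the rounded profile $\bar\theta$ satisfies $\|d(\bar\theta)-d(\theta)\|_\infty\le\Delta^2$. The agents securely compute
\begin{equation}\label{eq:zhat}
 \Delta^2\bigl(\lfloor d(\bar\theta)/\Delta^2\rceil+e\bigr),
\end{equation}
where $e$ is a hidden uniform integer vector with $\|e\|_\infty\le\lceil1/\Delta\rceil$.
\item Agent $1$ forwards the result. The supervisor projects it onto $Z_K$ and announces it as $\hat z$.
\item For each $i\ne j$, agent $j$ draws a uniform integer $e_{ij}\in[-R,R]$, computes
\[
 y_{ij}=\bigl\lfloor(v_j(\hat z;\theta_j)-c_{ij}(\theta_j))/\Delta\bigr\rceil+e_{ij},
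\]
and sends $y_{ij}+r_{ij}\bmod q$ to agent $i$.
\item Agent $i$ pays $T_i=\Delta[\sum_{j\ne i}(y_{ij}+r_{ij})]_q$.
\end{enumerate}
\end{protocol}

By compactness, we can choose $q$ so that $|\sum_{j\ne i}y_{ij}|<q/2$ for all $\hat z\in Z_K$ and $\theta\in K$. Steps 4 and 5 follow the aggregation in~\cite{TKT}, except that the costs are evaluated at the announced decision, shifted by $c_{ij}$, and dithered. The incentive argument is that of indirect Groves mechanisms~\cite{PS,TFL}, and dithering to hide rounding errors appears in~\cite{FIM}.

\begin{theorem}\label{thm:upper}
For every regular task with $N\ge4$ and every box $K$, there is a constant $C_0$ with the following properties.
\begin{itemize}
\item[(a)] If the task is Euler, Protocol~\ref{pro} gives a $(C_02^{-\lambda},C_02^{-\lambda},C_0)$-implementation for every sufficiently large integer $\lambda$.
\item[(b)] In all cases, it gives an $(\varepsilon,C_0/B,B)$-implementation for every $\varepsilon>0$ and $B\ge C_0$.
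\end{itemize}
\end{theorem}

\begin{proof}
Implicit constants depend only on the task, $K$, and $Z_K$. The point \eqref{eq:zhat} is within $O(\Delta)$ of $d(\theta)$, so for small $\Delta$ the projection leaves it unchanged. Also, $|T_i|\le O(1)+NR\Delta$.

\emph{Faithfulness:}
Let agent $i$ use any strategy. The noise in Step 4 has mean zero and is drawn after the announcement. Given $\hat z$, the agent's expected cost is therefore within $N\Delta/2$ of
\[
 \sum_{j\in V}v_j(\hat z;\theta_j)-\sum_{j\ne i}c_{ij}(\theta_j).
\]
This expression is minimized at $d(\theta)$, and the prescribed strategy attains the minimum up to $O(\Delta)$. Thus any deviation gains $O(\Delta)$.

\emph{Simulator for agents:}
The case $C=V$ is trivial, so let $C\ne V$. Given $\hat z$, the view of the secure computation can be simulated perfectly from $\theta_C$. The simulator samples the coalition's shares and noise as in the protocol. For each $i\in C$, the Step 4 messages from outside $C$ are then uniform subject to having sum
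\[
 Y_i-\sum_{j\in C\setminus\{i\}}r_{ij}\bmod q,\qquad Y_i=\sum_{j\notin C}y_{ij}.
\]
It suffices to simulate $\hat z$ and the integers $Y_i$.

Given $\hat z$, write $Y_i=n_i+\sum_{j\notin C}e_{ij}$, where $n_i$ is a fixed integer. Shifting $n_i$ by an integer $u$ changes the law of $Y_i$ by at most $|u|/(2R+1)$ in total variation. With $z=d(\theta)$, we have $\Delta n_i=g_i+O(\Delta)$, where
\[
 g_i=\sum_{j\notin C}\bigl(v_j(z;\theta_j)-c_{ij}(\theta_j)\bigr).
\]
For an Euler task, \eqref{eq:euler} and \eqref{eq:foc} give
\[
 g_i=\sum_{j\notin C}\beta_{ij}(z)-X_i(z)^\top\sum_{j\in C}\nabla v_j(z;\theta_j),
\]
which the simulator knows. Replacing $n_i$ by $\lfloor g_i/\Delta\rceil$ costs $O(1/R)$. For an arbitrary task, replacing $n_i$ by zero costs $O(1/(R\Delta))$.

Finally, the simulator samples $\hat z$ from \eqref{eq:zhat} with $d(\theta)$ in place of $d(\bar\theta)$. Each integer coordinate shifts by at most two, which costs $O(\Delta)$.

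\emph{Simulator for the supervisor:}
Its view consists of its coins and $\hat z$, which is independent of them. The same sampling gives error $O(\Delta)$.

For (a), take $R=2^\lambda$ and $\Delta=2^{-2\lambda}$. For (b), take $\Delta\le1/B$ sufficiently small in terms of $\varepsilon$, and $R=\lfloor B/(2N\Delta)\rfloor$.
\end{proof}

The two theorems give the main dichotomy. Let $\delta^*(B)$ be the limit, as $\varepsilon\downarrow0$, of the infimum of $\delta$ over all $(\varepsilon,\delta,B)$-implementations on $K$.

\begin{corollary}\label{cor:dichotomy}
Consider a regular task with $N\ge4$ and any box. For all sufficiently large $B$, we have $\delta^*(B)=0$ if the task is Euler, and
\[
 \mu/B\le\delta^*(B)\le C_0/B
\]
otherwise, with positive constants independent of $B$.
\end{corollary}

Since the lower bound uses only one agent's view, a task that can be protected against single agents can be protected against all coalitions.

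\section{Examples}\label{sec:examples}

Throughout this section, $N\ge4$ and Assumption~\ref{asm} holds.

\subsection{Classes of tasks}

\begin{proposition}[Homogeneous costs]\label{prop:hom}
Suppose that
\[
 v_j=b_j(z)+g_j(z;\theta_j)+c_j(\theta_j),
\]
where all $g_j$ are positively homogeneous in $z$ of one degree $k\ne0$. Then the task is Euler. Conversely, agents with a common Euler field have costs of this form, with $k=1$, in suitable common coordinates near each point of an open dense subset of $Z$.
\end{proposition}

\begin{proof}
Euler's identity $z^\top\nabla g_j=kg_j$ gives \eqref{eq:euler} with $X=z/k$. Conversely, let $b_j$ be $v_j-c_j$ at one fixed type, and put $g_j=v_j-c_j-b_j$. Then $g_j=X^\top\nabla g_j$. By (A3), $X$ is not identically zero, so it is nonzero on an open dense set. There it equals $\partial/\partial s$ in local flow-box coordinates $(s,y)$, and $g_j=e^s\tilde g_j(y;\theta_j)$. This is homogeneous of degree one in the coordinates $e^s(1,y)$.
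\end{proof}

Consider $v_j=z^\top Q_jz+q_j^\top z$ with $Q_j\succ0$. If only the vectors $q_j$ are private, the task is Euler with $k=1$. Up to constants, costs of this form arise in linear-quadratic control with a public model and private initial states. If only the matrices $Q_j$ are private, the task is Euler with $k=2$. Here we assume $\sum_jq_j\ne0$ and take $Z=\{z:\sum_jq_j^\top z<0\}$.

If $(Q_j,q_j)$ ranges over an open set for even one agent, the task is not Euler. Indeed, differentiating \eqref{eq:euler} in $q_j$ forces $X(z)=z-z_*$ for a constant $z_*$. Differentiating in $Q_j$ along the identity matrix then makes $\|z\|^2-2(z-z_*)^\top z$ constant, which is false.

\begin{proposition}[Scalar decisions]\label{prop:scalar}
For $m=1$, a task is Euler if and only if there are analytic functions with
\[
 v_j(z;\theta_j)=\kappa_j(\theta_j)g(z)+b_j(z)+c_j(\theta_j)
\]
for all $j$. In that case, the decision is a function of the average of the numbers $\kappa_j(\theta_j)$.
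\end{proposition}

\begin{proof}
Given this form, (A3) forces $g'\ne0$, and $X=g/g'$ is a common Euler field. Conversely, let $X$ be common to $V\setminus\{i\}$. For $j\ne i$, every component $f$ of $\partial v_j(\cdot;\theta_j)-\partial c_j(\theta_j)$ satisfies $f=Xf'$. By (A3), one such component $g$ is nonconstant. Since $f'g-fg'=0$, every $f$ is a constant multiple of $g$ on an interval, and hence on $Z$. Integration along paths in $\Theta_j$ gives the stated form for $j\ne i$.

Repeat the argument with another $i$. The two sets share an agent, whose $\kappa_j$ is nonconstant by (A3). Hence the two functions $g$ are affinely related, and one of them serves all agents.
\end{proof}

\begin{proposition}[Rendezvous]\label{prop:location}
Let $Z=\R^m$ and $v_j=\phi_j(z-\theta_j)$, where each $\phi_j$ is even and analytic with a positive definite Hessian. The task is Euler if and only if every $\phi_j$ is quadratic.
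\end{proposition}

\begin{proof}
Quadratic losses are covered by Proposition~\ref{prop:hom} with $k=1$. Conversely, let $H$ be the Hessian of $\phi_j$ and $u=z-\theta_j$. Differentiating \eqref{eq:euler} once in $\theta_j$ and once in $z$ gives
\[
 DH(u)[X(z)]=H(u)\bigl(I-DX(z)\bigr),
\]
where $D$ denotes the derivative. By analyticity, this holds for all $(z,u)$. Evenness gives $DH(0)=0$, so $DX=I$. Thus $X$ takes every value in $\R^m$, and $DH$ vanishes identically.
\end{proof}

The characterization also applies to resource allocation, where an agent should learn only its own share.

\begin{proposition}[Resource allocation]\label{prop:alloc}
Consider minimizing $\sum_jf_j(y_j;\theta_j)$ over $y_j\in\R^m$ subject to $\sum_jy_j=0$. Let each $f_j$ be analytic and strongly convex in $y_j$, with $\partial\nabla f_j$ of rank $m$. Agent $i$ has an incentive compatible tax depending only on $(\theta_i,y_i)$ if and only if the convex conjugates $f_j^*$, $j\ne i$, have a common Euler field.
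\end{proposition}

\begin{proof}
The functions $v_j=f_j^*$ form a regular task on $\R^m$. Its decision $d$ is the market-clearing price, and $y_i=\nabla v_i(d;\theta_i)$. Given $\theta_i$, each of $y_i$ and $d$ determines the other. By duality,
\[
 W:=\sum_jv_j(d;\theta_j)=-\sum_jf_j(y_j;\theta_j).
\]
The Groves argument and the proof of Lemma~\ref{lem:groves} apply unchanged to the allocation problem. Its incentive compatible taxes are thus $-W-f_i(y_i;\theta_i)-h(\theta_{-i})$, while those of the conjugate task are $W-v_i(d;\theta_i)+h(\theta_{-i})$. Either is a function of $(\theta_i,d)$ exactly when $W+h$ is. Theorem~\ref{thm:char} completes the proof.
\end{proof}

For example, take economic dispatch with costs $a_jy^2+b_jy$. The conjugates are $(z-b_j)^2/(4a_j)$. If $(a_j,b_j)$ ranges over an open set with $a_j>0$, both their quadratic and linear coefficients vary freely, so no such tax exists.

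\subsection{Numerical examples}

First consider the profile $(3,2,1,0,-1)$ used in~\cite{TKT} and the profile $(1,2,1,0,1)$. They have the same average and the same $\theta_2$. The limiting tax of~\cite{TKT} charges agent $2$ the amounts $9$ and $1$, respectively. Subtracting $c_j=\theta_j^2$ from each cost gives $-2$ in both cases. For plain averaging, the classical Clarke tax $(\theta_i-d)^2/(N-1)$ is silent as well.

Next, let the weights be private: $v_j=w_j(z-x_j)^2$ with $(w_j,x_j)\in[1,3]\times[0,5]$. We construct the cycle of Theorem~\ref{thm:lower} explicitly. Put $n=N-1$. Associate a point $(y,p)$ with the decision $y/n$ and the type $(1,y/n+p)$ of agent $i$. If all other agents have type $(w,x)$, this decision is optimal exactly when $p=w(y-nx)$. The types $(2,0)$, $(3,2/(3n))$, and $(1,0)$ therefore realize the three sides of the triangle
\[
 (0,0)\to(2,4)\to(1,1)\to(0,0).
\]

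Divide each side into $14$ equal steps. A step from $(y,p)$ with horizontal increment $\eta$ has length $-2p\eta/n+\eta^2/n^2$. Over the cycle, $\sum p\eta=4/7$ and $\sum\eta^2=3/7$. Since $n\ge3$, the total length is at most $-1/n$. Inequality \eqref{eq:priv} is needed only at the three corners. Hence every implementation that outputs the exact weighted average satisfies
\[
 42\varepsilon+12B\delta\ge\frac1{N-1}.
\]

With no tax at all, a false report moves the decision by at most $15/(N+2)$ and gains at most $450/(N+2)$. For this task, a silent tax can therefore reduce the worst-case gain from misreporting by at most a constant factor, independent of $N$.

\section{Conclusions}\label{sec:conclusions}

For regular convex tasks with at least four agents, an Euler identity decides whether faithfulness can be added to private computation with bounded taxes and no further disclosure. When it holds, each agent need only shift its cost by locally computed constants before the taxes are aggregated. When it fails, leakage can be reduced only in inverse proportion to the size of the taxes.

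The results concern ex-post incentives. With a known independent prior, the expectation of a Groves tax over the other types is silent and Bayesian incentive compatible. Nonsmooth tasks such as the median, tasks that violate (A3), and a full classification for three agents are not covered here.

\begin{thebibliography}{99}
\bibitem{PS} D.~C. Parkes and J.~Shneidman, ``Distributed implementations of Vickrey-Clarke-Groves mechanisms,'' in \emph{Proc. AAMAS}, 2004.
\bibitem{TFL} T.~Tanaka, F.~Farokhi, and C.~Langbort, ``Faithful implementations of distributed algorithms and control laws,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~4, 2017.
\bibitem{Darup} M.~Schulze Darup, A.~B. Alexandru, D.~E. Quevedo, and G.~J. Pappas, ``Encrypted control for networked systems: An illustrative introduction and current challenges,'' \emph{IEEE Control Syst. Mag.}, vol.~41, 2021.
\bibitem{TKT} K.~Teranishi, K.~Kogiso, and T.~Tanaka, ``Faithful and privacy-preserving implementation of average consensus,'' arXiv:2503.09381, 2025.
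\bibitem{NPS} M.~Naor, B.~Pinkas, and R.~Sumner, ``Privacy preserving auctions and mechanism design,'' in \emph{Proc. ACM EC}, 1999.
\bibitem{BS} F.~Brandt and T.~Sandholm, ``On the existence of unconditionally privacy-preserving auction protocols,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~11, 2008.
\bibitem{HH} A.~Haupt and Z.~Hitzig, ``Contextually private mechanisms,'' arXiv:2112.10812.
\bibitem{Chen} Y.~Chen, S.~Chong, I.~A. Kash, T.~Moran, and S.~Vadhan, ``Truthful mechanisms for agents that value privacy,'' arXiv:1111.5472.
\bibitem{Rei} S.~Reichelstein, ``Incentive compatibility and informational requirements,'' \emph{J. Econ. Theory}, vol.~34, 1984.
\bibitem{FS} R.~Fadel and I.~Segal, ``The communication cost of selfishness,'' \emph{J. Econ. Theory}, vol.~144, pp.~1895--1920, 2009.
\bibitem{BBNS} M.~Babaioff, L.~Blumrosen, M.~Naor, and M.~Schapira, ``Informational overhead of incentive compatibility,'' in \emph{Proc. ACM EC}, 2008.
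\bibitem{BKS} M.~Babaioff, R.~D. Kleinberg, and A.~Slivkins, ``Truthful mechanisms with implicit payment computation,'' arXiv:1004.3630.
\bibitem{WS} C.~A. Wilkens and B.~Sivan, ``Single-call mechanisms,'' in \emph{Proc. ACM EC}, 2012.
\bibitem{Gorman} W.~M. Gorman, ``Community preference fields,'' \emph{Econometrica}, vol.~21, 1953.
\bibitem{Eis} E.~Eisenberg, ``Aggregation of utility functions,'' \emph{Manage. Sci.}, vol.~7, 1961.
\bibitem{FIM} J.~Feigenbaum, Y.~Ishai, T.~Malkin, K.~Nissim, M.~J. Strauss, and R.~N. Wright, ``Secure multiparty computation of approximations,'' \emph{ACM Trans. Algorithms}, vol.~2, 2006.
\bibitem{Groves} T.~Groves, ``Incentives in teams,'' \emph{Econometrica}, vol.~41, 1973.
\bibitem{GL} J.~Green and J.-J. Laffont, ``Characterization of satisfactory mechanisms for the revelation of preferences for public goods,'' \emph{Econometrica}, vol.~45, 1977.
\bibitem{Holm} B.~Holmstr\"om, ``Groves' scheme on restricted domains,'' \emph{Econometrica}, vol.~47, 1979.
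\bibitem{GMW} O.~Goldreich, S.~Micali, and A.~Wigderson, ``How to play any mental game,'' in \emph{Proc. STOC}, 1987.
\bibitem{Beaver} D.~Beaver, ``Efficient multiparty protocols using circuit randomization,'' in \emph{Proc. CRYPTO}, 1991.
\bibitem{Suss} H.~J. Sussmann, ``Orbits of families of vector fields and integrability of distributions,'' \emph{Trans. Amer. Math. Soc.}, vol.~180, 1973.
\bibitem{Rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{J. Math. Econ.}, vol.~16, 1987.
\end{thebibliography}

\end{document}
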